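# A sharp envelope theorem for decomposable convex minus weakly convex problems over a linear subspace

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex decomposition, the multiplier of the linkage constraint is the marginal value of shifting that constraint. We determine when this remains true for the difference of a convex and a weakly convex function. We consider block-separable problems with compact convex block constraints, and shifts interior to the set of feasible shifts. To the linkage subspace and its blocks we attach an integer $\omega$, defined by linear algebra. The multipliers at minimizers give the derivative of the optimal value almost everywhere along every absolutely continuous path of shifts, for all data, if and only if $\omega\le2$. For a subspace of codimension $d$, the largest possible Hausdorff dimension of the set of shifts with several such multipliers is $\min\{d,d-1+\omega/2\}$. The envelope formula is thus guaranteed for consensus on three variables but not on four, and for pairwise couplings of scalar variables on any graph. It also holds for every subspace if the convex data are semialgebraic, or if the weakly convex term varies along at most two directions of the subspace.

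**Keywords** Nonconvex optimization · Decomposition · Value function · Conservative fields · Sard's theorem

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C26 · 90C31

## 1 Introduction

This work takes up the problem class of de Oliveira and Souza [1], in which a convex minus weakly convex (CwC) function is minimized over a convex set, subject to a linkage constraint $x\in S$ with $S$ a linear subspace. Their method, like the progressive decoupling algorithm [2] that it extends, seeks a decision $\bar x\in S$ together with a multiplier $\bar y\in S^\perp$. Our subject is the meaning of $\bar y$.

Let $v(p)$ be the optimal value when $S$ is replaced with $S+p$. In the convex case $\bar y$ is a subgradient of $v$ at zero, and in stochastic programming it is read as a price of information [3]. If convexity is globally elicitable in the sense of [2], then $v$ is still convex up to a quadratic. The setting of [1] gives up elicitability. It is therefore natural to ask whether the *envelope formula*

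$$v(p(1))-v(p(0))=\int_0^1\langle y(t),\dot p(t)\rangle\,dt \tag{1}$$

survives, where $y(t)$ is any multiplier at any solution of the problem shifted by $p(t)$.

Classical sensitivity analysis places the Clarke subdifferential of $v$ in the convex hull of the multipliers [4, 5]. This does not give (1), because the Clarke subdifferential itself may violate the chain rule along curves. The envelope theorems of [6] rely on differentiability in the parameter. Structural results on nonconvex value functions are available for copositive quadratic programs [7] and for recourse problems with a convex second stage [8]. Closest to our question are the works of Pauwels [9] and of Bolte, Pauwels and Traoré [10]. They show that multiplier formulas define conservative fields in the sense of [11], which amounts to (1), when all the data are definable in an o-minimal structure. A counterexample without definability is also given in [9].

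These results do not cover general CwC data, since a convex function can have a dense set of kinks. We show that the validity of (1) for all decomposable CwC data is decided by the linkage alone. The deciding quantity is an integer $\omega(S)$, built from a block version of Rockafellar's elementary vectors [12]. The formula holds for all data exactly when $\omega(S)\le2$, a condition met by many subspaces of arbitrarily large dimension. The same integer gives the exact worst-case dimension of the set of shifts with ambiguous multipliers. For an arbitrary linkage we give two sufficient conditions on the data, neither of which requires the weakly convex term to be definable.

The proofs draw on several known ideas. Zajíček [13] showed that the kinks of a convex function lie on countably many difference-of-convex (DC) hypersurfaces, and Pavlica and Zajíček [14] proved Sard's theorem for DC functions on the plane. These two facts motivate our argument, although we invoke neither. We work instead with Minty's parametrization [15] and a density argument of the kind used by Bates [16]. Our counterexamples descend from Whitney's [17], by way of sums of Cantor sets as in [18].

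Section 2 states the problem and defines $\omega(S)$. Section 3 contains the main results, Section 4 applies them to standard linkages, and Section 5 concludes.

**Notation.** We write $\delta_X$ for the indicator function of $X$, $\mathtt{co}$ for the convex hull and $\mathtt{proj}$ for orthogonal projection. The convex and Clarke subdifferentials are $\partial$ and $\partial^{\mathsf C}$. Hausdorff measure and dimension are $\mathcal H^\sigma$ and $\dim_H$. Interiors and subgradients of objects defined on $S^\perp$ are taken within $S^\perp$. A *path* is an absolutely continuous mapping on $[0,1]$.

## 2 Preliminaries

This section introduces the shifted problem, some examples of linkages, and the tools used in the analysis.

### 2.1 Problem statement

Fix a decomposition $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_N}$ into blocks and a subspace $S\subset\mathbb R^n$ with $d:=\dim S^\perp\ge1$. For $p\in S^\perp$ consider

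$$v(p):=\min_{x\in X\cap(S+p)}f(x),\qquad f:=c-w, \tag{2}$$

where the data satisfy:

i) $c(x)=\sum_ic_i(x_i)$, with each $c_i:\mathbb R^{n_i}\to\mathbb R$ convex;

ii) $w(x)=\sum_iw_i(x_i)$, with each $w_i:\mathbb R^{n_i}\to\mathbb R$ weakly convex, that is, $w_i+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$;

iii) $X=X_1\times\cdots\times X_N$, with each $X_i$ nonempty, compact and convex.

The choice $N=1$ covers data without separable structure. Set $h_i:=c_i+\delta_{X_i}$ and $h:=c+\delta_X$. Let $\Omega$ be the interior of $\mathtt{proj}_{S^\perp}(X)$, the set of feasible shifts.

We call $(x,y)$ a *critical pair at $p$* if

$$x\in X\cap(S+p),\qquad y\in S^\perp,\qquad y\in\partial h(x)-\partial^{\mathsf C}w(x). \tag{3}$$

For $p=0$ this is the linkage problem (6) of [1]. The multiplier mapping and its set of ambiguity are

$$Y(p):=\{y:\ (x,y)\text{ is a critical pair at }p\text{ for some solution }x\text{ of (2)}\},$$

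$$\Sigma:=\{p\in\Omega:\ Y(p)\text{ has more than one element}\}.$$

Adding $\frac\mu2\|\cdot\|^2$ to both $c$ and $w$ changes neither $f$ nor (3). In the proofs we may therefore take $w$ convex.

### 2.2 Examples

The following linkages are treated in Section 4. In the first three, $N\ge2$.

*Consensus.* Here $S=\{x\in(\mathbb R^m)^N:x_1=\cdots=x_N\}$, as in the learning models of [1, § 2.2.2].

*Resource allocation.* Here $S=\{x\in(\mathbb R^m)^N:\sum_ix_i=0\}$. Up to a linear change of variable, $v$ is the infimal convolution of the functions $c_i-w_i+\delta_{X_i}$.

*Two-stage nonanticipativity.* The blocks are $x_i=(z_i,u_i)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ with $m_1,m_2\ge1$, and $S=\{x:z_1=\cdots=z_N\}$.

*Pairwise models.* Each edge $i=\{j,k\}$ of a finite graph has a block consisting of a parameter vector and two scalars. The subspace $S$ consists of the points with $x_i=(0,\zeta_j,\zeta_k)$, where $\zeta$ assigns a real number to every vertex.

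### 2.3 Key Variational Concepts

Let $v$ be locally Lipschitz on $\Omega$. Then $\partial^{\mathsf C}v(p)$ is the convex hull of the limits of gradients of $v$ at points tending to $p$ [5, Thm. 2.5.1].

Let $D:\Omega\rightrightarrows S^\perp$ be locally bounded, with nonempty values and closed graph. Following [11], $D$ is *conservative* for $v$ if, for every path $p(\cdot)$ in $\Omega$ and almost every $t$,

$$(v\circ p)'(t)=\langle y,\dot p(t)\rangle\qquad\text{for all }y\in D(p(t)). \tag{4}$$

For $D=Y$, this gives (1) for every selection $y(t)\in Y(p(t))$. The function $v$ is *path differentiable* if $\partial^{\mathsf C}v$ is conservative for it.

### 2.4 The Index of a Linkage

The support of $e\in\mathbb R^n$ is the set of blocks $I(e):=\{i:e_i\ne0\}$. For a set $I$ of blocks, write $x_I:=(x_i)_{i\in I}$ and $S_I:=\{x_I:x\in S\}$.

**Definition 2.1** A nonzero $e\in S^\perp$ is *elementary* if every vector of $S^\perp$ of the form $(\lambda_1e_1,\ldots,\lambda_Ne_N)$, with $\lambda_i\in\mathbb R$, is a multiple of $e$. The *index* of the linkage is

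$$\omega=\omega(S):=\max\{\dim S_{I(e)}-|I(e)|+1:\ e\text{ elementary}\}.$$

For scalar blocks these are the elementary vectors of [12]. The next lemma shows that elementary vectors exist and explains what the index counts. For $I=I(e)$, put

$$L_ex:=(\langle e_i,x_i\rangle)_{i\in I},\qquad U_e:=\{x_I:\ x\in S,\ L_ex=0\}.$$

**Lemma 2.1** *a) If $e$ is elementary with support $I$, then $L_e(S)=\{s\in\mathbb R^I:\sum_is_i=0\}$ and $\dim U_e=\dim S_I-|I|+1$.*

*b) Every nonzero $y\in S^\perp$ is a sum of elementary vectors of the form $(\lambda_1y_1,\ldots,\lambda_Ny_N)$.*

*Proof* A vector $\lambda\in\mathbb R^I$ is orthogonal to $L_e(S)$ exactly when $(\lambda_ie_i)_i\in S^\perp$, that is, when $\lambda$ is constant. This identifies the range, and the rank–nullity theorem on $S_I$ gives the dimension.

For b), the subspace $\Lambda:=\{\lambda\in\mathbb R^{I(y)}:(\lambda_iy_i)_i\in S^\perp\}$ contains $(1,\ldots,1)$. By induction on the size of the support, each of its elements is a sum of nonzero elements of minimal support. If $\lambda$ has minimal support, every element of $\Lambda$ supported within that support is a multiple of $\lambda$. Hence $(\lambda_iy_i)_i$ is elementary. □

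### 2.5 Convex Majorants and Kinks

Take $w$ convex. Given $p\in\Omega$, a solution $x$ of (2) and $g\in\partial w(x)$, linearizing $w$ yields the convex function

$$V_{x,g}(p'):=\min_{x'\in X\cap(S+p')}\ c(x')-w(x)-\langle g,x'-x\rangle .$$

**Lemma 2.2** *We have $V_{x,g}\ge v$, with equality at $p$, and*

$$\partial V_{x,g}(p)=S^\perp\cap(\partial h(x)-g),\qquad Y(p)=\bigcup_{x,g}\partial V_{x,g}(p). \tag{5}$$

*On $\Omega$, the function $v$ is locally Lipschitz, the mapping $Y$ is locally bounded with nonempty values and closed graph, and $\partial^{\mathsf C}v\subset\mathtt{co}\,Y$.*

*Proof* Convexity of $w$ gives $V_{x,g}\ge v$, and the choice $x'=x$ gives equality at $p$. Thus $y\in S^\perp$ belongs to $\partial V_{x,g}(p)$ if and only if $c(x')\ge c(x)+\langle g+y,x'-x\rangle$ for all $x'\in X$. This proves (5).

Since $X$ and $\partial w(X)$ are bounded, the functions $V_{x,g}$ are uniformly bounded on $\Omega$ as $p,x,g$ vary. They are therefore equi-Lipschitz on compact subsets of $\Omega$ [19, Thm. 10.6]. Their infimum $v$ is locally Lipschitz, and by (5) the mapping $Y$ is locally bounded with nonempty values. Its graph is closed because $v$ is continuous, $X$ and $\partial w(X)$ are compact, and $\partial h$ and $\partial w$ have closed graphs.

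If $v$ is differentiable at $p$, then $\nabla v(p)\in\partial V_{x,g}(p)\subset Y(p)$. Passing to limits gives the last inclusion. □

We say that $e\in S^\perp$ is a *kink at $p$* if, for some $x\in X\cap(S+p)$, each $e_i$ is a multiple of a difference of two elements of $\partial h_i(x_i)$. Kinks do not depend on $w$, nor on the quadratic added in § 2.1. We use two facts about them:

- by (5), the difference of two elements of $\partial V_{x,g}(p)$ is a kink at $p$;
- by Lemma 2.1 b), every nonzero kink at $p$ is a sum of elementary kinks at $p$.

## 3 The Envelope Theorem

We first bound how kinks can move with the shift, and then derive the main theorem and its converse.

### 3.1 The structure of kinks

The following Sard-type lemma is proved in the Appendix.

**Lemma 3.1** *Let $j\ge0$, $m\ge1$ and $E\subset\mathbb R^j\times\mathbb R^m$. Suppose that a mapping $T$ from $E$ to a Euclidean space satisfies*

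$$\|T(a,b)-T(a',b')\|\le C\big(\|a-a'\|+\|b-b'\|^2\big).$$

*Then $\mathcal H^{j+m/2}(T(E))=0$.*

The key estimate says that, in the direction of a kink, the shift is controlled quadratically by only $\omega$ parameters.

**Proposition 3.1** *Let $Z$ be the set of pairs $(p,e)$ such that $e$ is an elementary kink at $p$ of norm one. For each $\varepsilon\in(0,1)$ there are a countable partition of $Z$ and a mapping $\beta:Z\to\mathbb R^\omega$ such that*

$$|\langle e,p'-p\rangle|\le\varepsilon\|p'-p\|+\|\beta(p',e')-\beta(p,e)\|^2 \tag{6}$$

*whenever $(p,e)$ and $(p',e')$ lie in the same part.*

*Proof* Fix $(p,e)\in Z$, and let $I=I(e)$ and $r=\dim U_e\le\omega$. Choose $x\in X\cap(S+p)$, a vector $g=(g_i)_{i\in I}$ and an integer $k\ge1$ such that $g_i\pm e_i/k\in\partial h_i(x_i)$ for $i\in I$. Write $h_I(x):=\sum_{i\in I}h_i(x_i)$. Taking the better sign in each block gives

$$h_I(x')\ge h_I(x)+\langle g,x'_I-x_I\rangle+\tfrac1k\|L_e(x'-x)\|_1\qquad\text{for all }x'\in X. \tag{7}$$

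Choose $r$ of the coordinates of $x_I$ so that the corresponding projection $\pi$ maps $U_e$ bijectively onto $\mathbb R^r$. Let $A:\mathbb R^r\to U_e$ be the inverse. The linear mapping $z\mapsto z_I-A\pi z_I$ vanishes whenever $z\in S$ and $L_ez=0$. Hence there is an integer $M\ge1$ with

$$\|z_I-A\pi z_I\|\le M\big(\|L_ez\|_1+\|\mathtt{proj}_{S^\perp}z\|\big)\qquad\text{for all }z\in\mathbb R^n. \tag{8}$$

Finally, choose a rational vector $\bar g$ with $\|g-\bar g\|\le\varepsilon/(4kM)$, and set

$$u:=\pi x_I,\qquad b:=A^\top(g-\bar g),\qquad\psi:=h_I(x)-\langle\bar g,x_I\rangle .$$

Partition $Z$ according to the countably many values of $(I,k,\pi,M,\bar g)$. Take two pairs in the same part, mark the objects of the second with primes, and let $z=x'-x$. Then $\mathtt{proj}_{S^\perp}z=p'-p$. By (7) and (8),

$$\begin{aligned}\psi'-\psi-\langle b,u'-u\rangle&\ge\tfrac1k\|L_ez\|_1+\langle g-\bar g,\,z_I-A\pi z_I\rangle\\&\ge\tfrac1{2k}\|L_ez\|_1-\tfrac\varepsilon{4k}\|p'-p\|.\end{aligned}$$

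Moreover, $\|L_ez\|_1\ge|\langle e,z\rangle|=|\langle e,p'-p\rangle|$. Add the same inequality with the two pairs exchanged, and discard the nonnegative term containing $L_{e'}$. We obtain

$$\tfrac1{2k}\big(|\langle e,p'-p\rangle|-\varepsilon\|p'-p\|\big)\le\langle b'-b,u'-u\rangle\le\tfrac14\|(u'+b')-(u+b)\|^2 .$$

Thus (6) holds with $\beta:=\sqrt{k/2}\,(u+b)$, padded with zeros if $r<\omega$. □

### 3.2 Sensitivity Analysis

Consider the following property of $c$, $X$ and $S$:

$$\text{for every path }p(\cdot)\text{ in }\Omega\text{ and a.e. }t,\text{ all kinks at }p(t)\text{ are orthogonal to }\dot p(t). \tag{9}$$

**Proposition 3.2 (Index at most two)** *Property (9) implies that $Y$ is conservative for $v$. It holds whenever $\omega\le2$.*

*Proof* Fix a path. Let $t\in(0,1)$ be such that $p$ and $v\circ p$ are differentiable at $t$ and all kinks at $p(t)$ are orthogonal to $\dot p(t)$. By (5), any $y\in Y(p(t))$ belongs to $\partial V(p(t))$ for some $V=V_{x,g}$. All elements of $\partial V(p(t))$ have the same inner product with $\dot p(t)$. Hence the directional derivatives of $V$ satisfy

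$$V'(p(t);\pm\dot p(t))=\pm\langle y,\dot p(t)\rangle .$$

Since $V$ is locally Lipschitz, $V\circ p$ is differentiable at $t$ with derivative $\langle y,\dot p(t)\rangle$. The function $V\circ p-v\circ p$ has a minimum at $t$, so (4) follows.

Now let $\omega\le2$. Let $J$ be the set of $t$ at which $p$ is differentiable and some kink at $p(t)$ is not orthogonal to $\dot p(t)$. For $t\in J$ we may choose such a kink $e_t$ elementary and of norm one. Then $J=\bigcup_{j\ge2}J_j$, where $t\in J_j$ means that

$$|\langle e_t,p(t')-p(t)\rangle|\ge\tfrac2j|t'-t|\quad\text{and}\quad\|p(t')-p(t)\|\le j|t'-t|\qquad\text{whenever }|t'-t|\le\tfrac1j .$$

Apply Proposition 3.1 with $\varepsilon=1/j^2$. Split $J_j$ into countably many sets of diameter at most $1/j$, on each of which $(p(t),e_t)$ stays in one part. Writing $\beta_t=\beta(p(t),e_t)$, on each such set (6) gives

$$|t'-t|\le j\|\beta_{t'}-\beta_t\|^2 .$$

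So $t$ is a function of $\beta_t\in\mathbb R^\omega\subset\mathbb R^2$. Lemma 3.1, with no variable $a$ and with $m=2$, shows that the set is null. Hence $J$ is null. No measurability of the selections is needed. □

**Proposition 3.3 (Size of the set of ambiguity)** *We have $\dim_H\Sigma\le d-1+\omega/2$. If $\omega\ge1$, then $\mathcal H^{d-1+\omega/2}(\Sigma)=0$.*

*Proof* We cover $\Sigma$ by countably many sets, each equipped with a unit vector $\bar e\in S^\perp$ and a mapping $\beta$ into $\mathbb R^\omega$ such that any two of its points satisfy

$$|\langle\bar e,p'-p\rangle|\le\tfrac12\|p'-p\|+\|\beta(p')-\beta(p)\|^2. \tag{10}$$

At each point having a nonzero kink, select an elementary kink $e$ of norm one. Apply Proposition 3.1 with $\varepsilon=1/4$, and refine the partition so that $\|e-\bar e\|\le1/4$ on each part. This gives (10) for these points.

Suppose next that $p\in\Sigma$ has no nonzero kink, and take distinct $y,\tilde y\in Y(p)$. The subdifferentials in (5) are singletons. So $y$ and $\tilde y$ are gradients at $p$ of convex majorants of $v$ that touch $v$ at $p$. Choose $q,\tilde q$ in a fixed countable dense subset of $S^\perp$ such that $\|y-q\|$ and $\|\tilde y-\tilde q\|$ are less than $\|q-\tilde q\|/4$. For some integer $j$ and all $p'$ with $\|p'-p\|\le1/j$,

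$$v(p')-v(p)\le\min\{\langle q,p'-p\rangle,\langle\tilde q,p'-p\rangle\}+\tfrac14\|q-\tilde q\|\,\|p'-p\| .$$

Group these points by $(q,\tilde q,j)$ and then into sets of diameter at most $1/j$. Adding the inequalities at two points of one group gives (10), with $\bar e=(q-\tilde q)/\|q-\tilde q\|$ and $\beta=0$.

On a set satisfying (10), let $a$ be the component of $p$ orthogonal to $\bar e$. It ranges in a space of dimension $d-1$, and

$$\|p'-p\|\le2\|a'-a\|+2\|\beta(p')-\beta(p)\|^2 .$$

If $\omega\ge1$, Lemma 3.1 applies. If $\omega=0$, the set is a Lipschitz image of a subset of $\mathbb R^{d-1}$. □

We turn to the converse. Let $r:=\min\{\omega,3\}$. If $r\ge1$, take any sequence with

$$0<a_k\le C_0\,4^{-k/r}(k+2)^{-4},\qquad k=0,1,\ldots, \tag{11}$$

for some constant $C_0$, and let $F:=\{\sum_k\epsilon_ka_k:\epsilon_k\in\{0,1\}\}$. If $r=0$, let $F:=\{0\}$. Put $D:=1+\max F$ and $O:=\{p\in S^\perp:\|p\|<D\}$.

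**Proposition 3.4 (Worst-case data)** *There are a unit vector $e\in S^\perp$ and data satisfying i)–iii), with $X$ a cube and $w$ a convex quadratic in $r$ coordinates, such that $O\subset\Omega$ and, for $p\in O$,*

*a) $v(p)=\mathrm{dist}(\langle e,p\rangle,F)$;*

*b) $Y(p)\supset[-e,e]$ whenever $\langle e,p\rangle\in F$.*

*Proof* *Coordinates.* Let $e$ be an elementary unit vector with $\dim U_e=\omega$, and let $I=I(e)$. Choose $r$ coordinates $u=(u_0,\ldots,u_{r-1})$ of $x_I$ that are linearly independent on $U_e$. By Lemma 2.1 a), the mapping $x\mapsto(L_ex,u)$ sends $S+p$ onto

$$\Big\{s\in\mathbb R^I:\ \sum_is_i=\langle e,p\rangle\Big\}\times\mathbb R^r .$$

By linearity we can fix $R\ge1$ with the following property. For all $p\in O$, each point of this set with $\|s\|_\infty\le3D$ and $u\in[0,1]^r$ has a preimage in $X\cap(S+p)$, where $X:=[-R,R]^n$.

*A Cantor set.* Let $\rho_\ell:=2^{-\ell}/(\ell+1)$. Let $E\subset[0,1]$ consist of the sums $b=\sum_{\ell\ge0}\epsilon_\ell(\rho_\ell-\rho_{\ell+1})$ with digits $\epsilon_\ell\in\{0,1\}$. If the digits of $b$ and $b'$ first differ at position $\ell$, then

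$$|b-b'|\ge\rho_\ell-2\rho_{\ell+1}\ge2^{-\ell}(\ell+2)^{-2}.$$

For $0\le j<r$ define $T_j(b):=\sum_\ell\epsilon_\ell a_{r\ell+j}$. By (11),

$$|T_j(b)-T_j(b')|\le\tfrac43C_0\,4^{-\ell}(\ell+2)^{-4}\le C|b-b'|^2,\qquad C:=\tfrac43C_0. \tag{12}$$

For $i\in I$, let $J_i$ be the set of $j$ such that $u_j$ is a coordinate of block $i$. Write $u^i:=(u_j)_{j\in J_i}$ and $E^i:=E^{J_i}$, and put $T^i(b):=\sum_{j\in J_i}T_j(b_j)$ for $b\in E^i$. Then

$$|T^i(b)-T^i(b')|\le C\|b-b'\|^2\qquad\text{and}\qquad\sum_{i\in I}T^i(E^i)=F.$$

*The data.* For $i\in I$ define

$$\Psi_i(s,u^i):=\max\big\{|s-T^i(b)|-4C\|u^i-z\|^2:\ z\in[-R,R]^{J_i},\ b\text{ a point of }E^i\text{ nearest to }z\big\}.$$

If $J_i$ is empty, this means $\Psi_i(s)=|s|$. The maximum is over a compact set, and $\Psi_i+4C\|u^i\|^2$ is finite and convex. Set

$$w_i(x_i):=4C\|u^i\|^2,\qquad c_i(x_i):=\Psi_i(\langle e_i,x_i\rangle,u^i)+w_i(x_i)$$

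for $i\in I$, and $c_i=w_i=0$ otherwise.

Taking $z=u^i$ in the maximum gives

$$\Psi_i(s,u^i)\ge\mathrm{dist}(s,T^i(E^i))\qquad\text{for }u^i\in[-R,R]^{J_i}. \tag{13}$$

For $\bar b\in E^i$, taking $z=b=\bar b$ gives

$$\Psi_i(s,u^i)\ge|s-T^i(\bar b)|-4C\|u^i-\bar b\|^2,\qquad\text{with equality if }u^i=\bar b. \tag{14}$$

To verify the equality, let $b$ be nearest to $z$. Then $\|\bar b-b\|\le2\|\bar b-z\|$, so $4C\|\bar b-z\|^2\ge|T^i(\bar b)-T^i(b)|$. At $u^i=\bar b$, every term of the maximum is therefore at most $|s-T^i(\bar b)|$.

*Value and multipliers.* Let $p\in O$. The choice of $R$ gives $O\subset\Omega$, and summing (13) gives $v(p)\ge\mathrm{dist}(\langle e,p\rangle,F)$. Let $\sum_iT^i(b^i)$ be a point of $F$ nearest to $\langle e,p\rangle$. Take $u^i=b^i$ and $s_i=T^i(b^i)$, and then alter one $s_i$ so that $\sum_is_i=\langle e,p\rangle$. These values are realized by some $x\in X\cap(S+p)$, and (14) gives $f(x)=\mathrm{dist}(\langle e,p\rangle,F)$. This proves a).

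If $\langle e,p\rangle\in F$, no alteration is needed and $f(x)=0$. For $|\tau|\le1$ and all $x'$, (14) gives

$$f(x')\ge\sum_{i\in I}|\langle e_i,x_i'-x_i\rangle|-4C\|u'-u\|^2\ge\tau\langle e,x'-x\rangle-4C\|u'-u\|^2 .$$

Adding $w(x')$ to both sides shows that $\nabla w(x)+\tau e\in\partial c(x)$. Hence $\tau e\in Y(p)$. □

**Theorem 3.1** *Fix the blocks and the subspace $S$, with $d=\dim S^\perp\ge1$. The following are equivalent:*

*a) $\omega(S)\le2$;*

*b) for all data satisfying i)–iii), $Y$ is conservative for $v$ on $\Omega$;*

*c) for all such data, $v$ is path differentiable on $\Omega$;*

*d) for all such data, $\Sigma$ has Lebesgue measure zero in $S^\perp$.*

*Furthermore, for every $S$, the maximum of $\dim_H\Sigma$ over all such data is*

$$\min\Big\{d,\ d-1+\frac{\omega(S)}2\Big\}.$$

*If $\omega(S)\ge3$, then b)–d) fail already with $X$ a cube and $w$ a convex quadratic in three coordinates. There are also data of this form for which $v$ vanishes on a nonempty open set, at every point of which $Y$ contains a fixed nontrivial segment.*

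*Proof* Propositions 3.2 and 3.3 give a) ⇒ b), a) ⇒ d) and the upper bound on the dimension. The inclusion $\partial^{\mathsf C}v\subset\mathtt{co}\,Y$ gives b) ⇒ c). For the remaining claims we use Proposition 3.4. There $\Sigma$ contains an isometric copy of the product of $F$ with an open ball of dimension $d-1$.

Let $\omega\ge3$ and $a_k=2^{-k}+3^{-k}$. Condition (11) holds because $4^{1/3}<2$. Since $a_k>\sum_{i>k}a_i$, the set $F$ is a Cantor set, of measure $\lim_k2^{k+1}\sum_{i>k}a_i=2$. Thus b) and d) fail, the former along the line $t\mapsto te$. Each $t\in F$ is a limit of bounded gaps of $F$, and in every such gap $\mathrm{dist}(\cdot,F)$ takes both slopes $\pm1$. So $\pm e\in\partial^{\mathsf C}v(te)$ for all $t\in F$, and c) fails too. The choice $a_k=2^{-k}$ gives $F=[0,2]$ and proves the last assertion.

It remains to attain the dimension when $\omega\le2$. For $\omega=0$, the set $F=\{0\}$ suffices. For $r=\omega\in\{1,2\}$, take $a_k=4^{-k/r}(k+2)^{-4}$. Then

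$$a_k-\sum_{i>k}a_i\ge4^{-k/r}\big((k+2)^{-4}-(k+3)^{-4}\big)\ge4^{-k/r}(k+3)^{-5}.$$

Hence $\sum_k\epsilon_ka_k\mapsto\sum_k\epsilon_k2^{-k-1}$ maps $F$ onto $[0,1]$ and is Hölder continuous with every exponent below $r/2$. It follows that $\dim_HF\ge r/2$. The inequality $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ for Borel sets [20, Ch. 7] completes the proof. □

Descent methods cannot be expected to find global solutions, so the following extension is useful.

**Corollary 3.1** *Assume i)–iii) and $\omega(S)\le2$. Let $p(\cdot)$ be a path in $\Omega$ and $\varphi$ a real-valued path. For almost every $t$, we have $\varphi'(t)=\langle y,\dot p(t)\rangle$ for every critical pair $(x,y)$ at $p(t)$ such that $x$ is a local minimizer of (2) and $f(x)=\varphi(t)$.*

*Proof* For a closed box $B$ with rational vertices that meets $X$, define $v_B,Y_B,\Omega_B$ with $X\cap B$ in place of $X$. A local minimizer $x$ is a global one for some such $B$ containing $x$ in its interior. Then $y\in Y_B(p(t))$ and $\varphi(t)=v_B(p(t))$. Also $p(t)\in\Omega_B$, because $X\cap B\supset x+\lambda(X-x)$ for small $\lambda>0$.

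Theorem 3.1 gives (4) for $v_B$ and $Y_B$ almost everywhere on the relatively open set $\{t:p(t)\in\Omega_B\}$. The derivatives of $\varphi$ and $v_B\circ p$ agree almost everywhere on the set where the two functions coincide. Since there are countably many boxes, the result follows. □

### 3.3 Additional Comments and Special Classes of Data

The spurious multipliers of Proposition 3.4 are legitimate outputs of Algorithm 1 in [1]. Translate the data so that a shift with $\langle e,p\rangle\in F$ becomes $p=0$. Started at the corresponding pair $(x,\tau e)$, the algorithm reproduces that pair and its stopping test is met.

Minimality cannot be dropped from Corollary 3.1. Take four scalar blocks, numbered $0$ to $3$, with $S=\mathbb R^3\times\{0\}$ and $X=[-2,2]^4$, so that $\omega=0$. With $T_j$ as in (12) for $r=3$ and $a_k=2^{-k}$, let

$$f(x)=\sum_{j=0}^2\max_{b\in E}\{T_j(b)-C(x_j-b)^2\},\qquad w(x)=C\sum_{j=0}^2x_j^2,\qquad c=f+w .$$

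By (12), every point of $E^3\times\{0\}$ forms a critical pair at $p=0$ with $y=0$. The values of $f$ at these points fill $[0,2]$, so the conclusion fails for $p\equiv0$ and $\varphi(t)=t$.

When the index is large, (1) can be recovered from assumptions on the data. In the next two theorems $S$ is arbitrary and we take $N=1$. The first exploits the fact that kinks do not involve $w$.

**Theorem 3.2 (Tame convex part)** *Assume i)–iii). If $c$ and $X$ are semialgebraic, or more generally definable in an o-minimal expansion of the real field, then $Y$ is conservative for $v$ on $\Omega$, for every weakly convex $w$.*

*Proof* Use orthonormal coordinates whose first $d$ axes span $S^\perp$. By $C^1$ cell decomposition [21, Ch. 7], $X$ is a finite union of $C^1$ cells $M$ on which $c$ is $C^1$. The projection onto $S^\perp$ restricts to a submersion of each $M$ onto a $C^1$ cell $M'$.

If $x\in M$ and $g\in\partial h(x)$, then $x$ minimizes $c-\langle g,\cdot\rangle$ on $M$. So all elements of $\partial h(x)$ have the same component tangent to $M$. A kink arising from $x$ is therefore normal to $M$ at $x$. As it lies in $S^\perp$, it is also normal to $M'$ at $\mathtt{proj}_{S^\perp}x$.

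Along a path, $\dot p(t)$ is tangent to $M'$ at every nonisolated point of $\{t:p(t)\in M'\}$ where the derivative exists. Isolated points are countable. Hence (9) holds, and Proposition 3.2 applies. □

The second theorem restricts $w$ instead. It covers all critical pairs, whether or not they are minimizers.

**Theorem 3.3 (Two nonconvex directions)** *Assume i)–iii), and suppose that $w$ is invariant under translations by a subspace $S_0\subset S$ with $\dim S-\dim S_0\le2$. Let $p(\cdot)$ be a path in $S^\perp$ and $\varphi$ a real-valued path. For almost every $t$, every critical pair $(x,y)$ at $p(t)$ with $f(x)=\varphi(t)$ satisfies $\varphi'(t)=\langle y,\dot p(t)\rangle$. In particular, $Y$ is conservative for $v$ on $\Omega$.*

*Proof* Adding $\frac\mu2\|\mathtt{proj}_{S_0^\perp}x\|^2$ to $c$ and $w$ makes $w$ convex and preserves its invariance. Let $W:=S\cap S_0^\perp$, so that $\dim W\le2$. For a critical pair $(x,y)$ at $p$, choose $g\in\partial w(x)$ with $g+y\in\partial h(x)$. By invariance, $g=a+b$ with $a\in S^\perp$ and $b\in W$. Put $u:=\mathtt{proj}_Wx$ and $\beta:=u+b$.

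For two critical pairs, the subgradient inequalities give

$$\begin{aligned}0&\le c(x')-c(x)-\langle g+y,x'-x\rangle\le\langle a'-a+y'-y,p'-p\rangle+\langle b'-b,u'-u\rangle,\\0&\le w(x')-w(x)-\langle g,x'-x\rangle\le\langle a'-a,p'-p\rangle+\langle b'-b,u'-u\rangle .\end{aligned}$$

Taking the difference of the two middle terms yields

$$|f(x')-f(x)-\langle y,p'-p\rangle|\le\big(\|a'-a\|+\|y'-y\|\big)\|p'-p\|+\tfrac14\|\beta'-\beta\|^2. \tag{15}$$

At each $t$ where $p$ and $\varphi$ are differentiable and the conclusion fails, select an offending pair. For some integer $j$ and all $|t'-t|\le1/j$,

$$|\varphi(t')-\varphi(t)-\langle y,p(t')-p(t)\rangle|\ge\tfrac2j|t'-t|,\qquad\|p(t')-p(t)\|\le j|t'-t| .$$

Split these $t$ into countably many sets with a common $j$, with diameter at most $1/j$, and on which $\|a'-a\|+\|y'-y\|\le1/j^2$. On each set, (15) gives $|t'-t|\le\frac j4\|\beta'-\beta\|^2$. Lemma 3.1 shows that each set is null. The last assertion follows by taking $\varphi=v\circ p$. □

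By Theorem 3.1, two cannot be replaced with three. Taking $p\equiv0$ and $\varphi$ affine and nonconstant shows that, under the same hypothesis, the critical values form a null set. This contains the real-valued case of the planar Sard theorem of [14], and allows any number of additional convex variables.

## 4 The Index of Standard Linkages

We now compute $\omega$ for the examples of § 2.2.

### 4.1 Consensus, Resource Allocation and Scalar Blocks

For consensus, $\dim S_I=m$ for every nonempty $I$. Nonzero vectors of $S^\perp$ have at least two nonzero blocks, and $(q,-q,0,\ldots,0)$ is elementary for $q\ne0$. Hence $\omega=m-1$.

For resource allocation, $S^\perp=\{(q,\ldots,q)\}$. Each nonzero element is elementary and has full support. Hence $\omega=m(N-1)-N+1=(m-1)(N-1)$.

If all blocks are scalar, as in single-commodity network flows, then $L_ex=0$ forces $x_{I(e)}=0$. So $\omega=0$ for every $S$.

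### 4.2 Stochastic Programs and Pairwise Models

For two-stage nonanticipativity, $S^\perp$ consists of the vectors with blocks $(q_i,0)$ and $\sum_iq_i=0$. Such a vector is elementary exactly when its nonzero $q_i$ form a minimally dependent family in $\mathbb R^{m_1}$. The size $k$ of this family can be any integer from $2$ to $\min\{N,m_1+1\}$, and $\dim S_I=m_1+km_2$. Thus

$$\omega=m_1+1+(m_2-1)\min\{N,m_1+1\}.$$

For a pairwise model, let $e$ be elementary. The edges in $I(e)$ form a connected subgraph, since otherwise the restriction of $e$ to one component would also lie in $S^\perp$. This subgraph has at most $|I(e)|+1$ vertices, and their number is $\dim S_{I(e)}$. Hence $\omega\le2$ on every graph.

As a consequence, consider

$$Q(\theta)=\min_{\zeta\in B}\ \sum_{\text{edges }\{j,k\}}f_{jk}(\theta,\zeta_j,\zeta_k),$$

where $B$ is a compact box with nonempty interior and the $f_{jk}$ are arbitrary finite CwC functions. For $\theta$ interior to a large box, $Q(\theta)=v(p)$, where the shift $p$ has blocks $(\theta,0,0)$ and lies in $\Omega$. Theorem 3.1 and Clarke's chain rule for linear mappings show that $Q$ is path differentiable. This includes multistage stochastic programs on any finite scenario tree, with one bounded scalar decision per node and costs coupling each node to its parent. A single term with three minimized variables can already destroy the property, since $N=1$ and $S=\{0\}\times\mathbb R^3$ give $\omega=3$.

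| Linkage | $\omega$ | Formula (1) holds for all data |
|---|---|---|
| One block | $\dim S$ | iff $\dim S\le2$ |
| Scalar blocks | $0$ | always |
| Pairwise model | at most $2$ | always |
| Consensus in $\mathbb R^m$ | $m-1$ | iff $m\le3$ |
| Allocation in $\mathbb R^m$ | $(m-1)(N-1)$ | iff $(m-1)(N-1)\le2$ |
| Two-stage nonanticipativity | $m_1+1+(m_2-1)\min\{N,m_1+1\}$ | iff $m_1=m_2=1$ |

**Table 1** The index of standard linkages, and the envelope formula on $\Omega$ under i)–iii).

The last row shows that nonanticipativity alone rarely guarantees (1). For stochastic programs the relevant result is usually Theorem 3.2. It covers, for example, the costs $\tilde c+\rho\,\mathrm{dist}_W^2$ of [1, § 2.2.1] with an arbitrary nonempty closed set $W$, provided $\tilde c$ and the compact set $X$ are semialgebraic.

## 5 Conclusions

For decomposable CwC problems with compact block constraints, linkage multipliers at minimizers are marginal values, for all data and along all paths of interior shifts, exactly when the index of the linkage is at most two. Each unit of the index adds one half to the largest possible dimension of the set of ambiguous multipliers, until full dimension is reached. For larger indices, the envelope formula is restored by a definable convex part, or by a weakly convex part that varies along at most two directions of the subspace.

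Theorems 3.1 and 3.3 are each sharp in their own setting. An exact criterion that accounts for both the block structure and a prescribed set of nonconvex variables in each block remains open.

## References

1. W. de Oliveira and J. C. O. Souza. A progressive decoupling algorithm for minimizing the difference of convex and weakly convex functions over a linear subspace. Manuscript, July 2024.
2. R. T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued and Variational Analysis*, 27(4):863–893, 2019.
3. R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16(1):119–147, 1991.
4. J. Gauvin and F. Dubeau. Differential properties of the marginal function in mathematical programming. *Mathematical Programming Study*, 19:101–119, 1982.
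5. F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.
6. P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.
7. M. Nouiehed, J.-S. Pang, and M. Razaviyayn. On the pervasiveness of difference-convexity in optimization and statistics. *Mathematical Programming*, 174:195–222, 2019.
8. H. Li and Y. Cui. A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269, 2022.
9. E. Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. *Set-Valued and Variational Analysis*, 31, 2023.
10. J. Bolte, E. Pauwels, and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.
11. J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188:19–51, 2021.
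12. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.
13. L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal*, 29:340–348, 1979.
14. D. Pavlica and L. Zajíček. Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana University Mathematics Journal*, 55(3):1195–1207, 2006.
15. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.
16. S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, 117(1):279–283, 1993.
17. H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.
18. E. L. Grinberg. On the smoothness hypothesis in Sard's theorem. *American Mathematical Monthly*, 92(10):733–734, 1985.
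19. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
20. K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 2nd edition, 2003.
21. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix

**Proof of Lemma 3.1.** Splitting $E$ into countably many bounded sets and extending $T$ by uniform continuity, we may assume that $E$ is compact. We use maximum norms on the domain, adjusting $C$ accordingly. Put $\sigma:=j+m/2$, and fix an integer $k\ge1$.

For $\rho\in(0,1)$, tile $\mathbb R^j\times\mathbb R^m$ by closed boxes $A\times B$, where $A$ and $B$ are cubes of sides $\rho^2$ and $\rho$. Each box has volume $\rho^{2\sigma}$. The boxes that meet $E$ have total volume at most a constant $V_0$ independent of $\rho$ and $k$. Divide each box into $k^{2j+m}$ cells of sides $\rho^2/k^2$ and $\rho/k$. Call a box *full* if all its cells meet $E$.

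Let $(a,b)$ and $(a',b')$ be points of $E$ in one full box. For $i=0,\ldots,k$, the point $(a,b+\frac ik(b'-b))$ shares a cell with some $z_i\in E$, and we take $z_0=(a,b)$. Consecutive points $z_i$ differ by at most $2\rho^2/k^2$ in the first component and $3\rho/k$ in the second. Summing the increments of $T$ along $z_0,\ldots,z_k,(a',b')$ gives

$$\|T(a,b)-T(a',b')\|\le C\|a-a'\|+13C\rho^2/k .$$

Cut $A$ into $k^j$ cubes of side $\rho^2/k$. The image of the part of $E$ in the box is then covered by $k^j$ sets of diameter at most $14C\rho^2/k$. Over all full boxes, the $\sigma$-th powers of these diameters sum to at most $(14C)^\sigma k^{-m/2}V_0$.

A box that meets $E$ and is not full has a cell contained in $\{z:0<\mathrm{dist}(z,E)\le\rho\}$. Since $E$ is compact, the measure of this set tends to zero with $\rho$. For fixed $k$, so does the total volume of these boxes. The part of $E$ in each of them has an image of diameter at most $2C\rho^2$, so their contribution to the sum also tends to zero.

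Letting $\rho\to0$ bounds $\mathcal H^\sigma(T(E))$ by a constant times $k^{-m/2}$. As $k$ is arbitrary and $m\ge1$, this measure is zero. □
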